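# The Parallax Gap: Forced Delay of Homological Deaths in Densely Sampled Euclidean Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological parallax, due to Smith, Catanzaro, Angeloro, Patel and Bendich, compares three death times of a cycle in a dataset $X$ that lies in a model $K\subset\mathbb R^n$. These are the death $c$ for Euclidean edges, the death $d$ for geodesics of $K$, and the death $e$ for segments contained in $K$. Their Void Lemma gives $c\le d\le e$. We ask how far these inequalities can be improved.

Suppose that $K$ lies within $\delta$ of $X$, and that the edges of the cycle are segments in $K$ of length at most $b<c-2\delta$. We prove $d\ge\frac{\pi}{3}(c-2\delta)$ and $e\ge\sqrt2\,(c-2\delta)$ in every degree $k\ge1$ and every dimension, with no assumption on reach or smoothness.

In degree $1$ the constants improve to $2\pi/(3\sqrt3)$ and $2$, and both are optimal. In each degree $k\ge2$ the constant $\sqrt2$ is optimal. There the optimal constant for $d$, which we do not determine, lies between $1.047$ and $1.067$. The upper bound comes from a void built around the Reuleaux tetrahedron, which delays death by a smaller factor than any round sphere.

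## 1 Introduction

Suppose a model $K\subset V=\mathbb R^n$ accepts every point of a finite dataset $X$, and the Rips filtration of $X$ contains a long-lived cycle. Smith et al. [1] test whether $K$ respects this cycle by recomputing its death with edges that must travel inside $K$. Let $c$ be the original death, $d$ the death when edges are measured along geodesics of $K$, and $e$ the death when only straight edges in $K$ are admitted. Their Void Lemma [1, Lemma 5.2] says that $c\le d\le e$, and that a delay reveals a void in $K$.

The lemma does not promise that a delay will occur. A filling of the cycle might use only edges that skirt the void, since parallax never inspects the interiors of higher simplices. If so, the test could miss a void even when the model hugs the data.

We show that this cannot happen. For a densely sampled model, an early-born cycle is delayed by a universal factor, which we call the *parallax gap*. Theorems 2.3 and 2.4 give the following values for the best constants in $d\ge\mathrm{const}\cdot c$ and $e\ge\mathrm{const}\cdot c$, in the limit where the birth scale and the sampling radius are negligible compared with $c$.

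| Degree | Best constant for $d$ | Best constant for $e$ |
|---|---|---|
| $k=1$ | $2\pi/(3\sqrt3)=1.2091\ldots$ | $2$ |
| each $k\ge2$ | between $\pi/3=1.0471\ldots$ and $\frac{\sqrt3}{2}\arccos\frac13=1.0660\ldots$ | $\sqrt2$ |

We also determine, to leading order in degrees $k\ge2$, how much of the factor $\sqrt2$ is lost when edges may bend slightly.

### 1.1 Assumptions and Motivation

**Definition 1.1 (Models and Sampling Radius).** As in [1], a *model* $K\subset V$ is the closure of an open set, and a *dataset* $X$ is a finite subset of its interior. The *sampling radius* is $\delta=\sup_{q\in K}\operatorname{dist}(q,X)$.

Some dependence on $\delta$ is unavoidable, because a convex model has $c=d=e$. The radius $\delta$ is small for models assembled from small charts around the data, which are the models that a geometric test should accept.

One might expect round voids to cause the least delay. The fundamental class of the unit sphere $S^k$ dies at $\zeta_k=\arccos(-1/(k+1))$ in the geodesic metric [10, 12], hence at $2\sin(\zeta_k/2)$ in the Euclidean metric. The ratio decreases from $2\pi/(3\sqrt3)$ at $k=1$ to the limit $\pi/(2\sqrt2)=1.1107\ldots$. The table shows that this expectation about $d$ is right in degree $1$ and wrong in every higher degree.

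### 1.2 Outline

Section 2 states the two main theorems. Sections 3, 4 and 5 prove the lower bounds, each by rebuilding a filling chain with shorter edges. Section 6 interprets the bounds as a test of a model. Section 7 turns curves and surfaces into models, and Sections 8 and 9 describe the two main examples. The longer proofs are in the Supplementary Material.

### 1.3 Related Work

We know of no earlier inequality between $c$, $d$ and $e$ for general models beyond $c\le d\le e$.

The closest geometric result is due to Gromov and Pansu [8, §1.14 and Appendix A]; see also [2]. It says that a compact subset of $\mathbb R^n$ is contractible if its intrinsic distances exceed its Euclidean ones by a factor less than $\pi/(2\sqrt2)$. So a void stretches some pair of points, but that pair need not occur in a filling. Our Reuleaux example shows that their constant does not carry over to death times.

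Lim, Mémoli and Okutan [12] identify Rips deaths of fundamental classes with filling radii. Balitskiy, Coskunuzer and Mémoli [3] bound lifespans by widths. Virk [17] describes intrinsic persistence in degree $1$, and Mémoli and Wang [13] locate critical Rips scales.

Several of our tools have precedents.

- Koyama, Mémoli, Robins and Turner [11, Lemma 3.5] show that a point which sees an edge at an angle above $5\pi/6$ is close to the whole lune of that edge. Lemma 3.1 is a quantitative version for paths. Removing an edge by means of such a point is familiar from edge collapses [5] and from Zaremsky's link criterion [18].
- The triangulation in Lemma 4.1 is of the kind studied for second hypersimplices and tight spans [6, 9]. For a tetrahedron it gives the classical factor $1/\sqrt2$ of the shortest-diagonal rule. Tinarrage [16] proves contraction rates for Delaunay refinement at edge midpoints in all dimensions. We claim no novelty for this subdivision, and we prove the form that we need.
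- Lemma 5.1 combines Reshetnyak's theorem [15] with an averaging argument of the type used for translation covers [4]. Lemma 7.4 is a form of the cube estimate in [7, Appendix 1].

## 2 The Parallax Gap

We filter by length, so our parameters are twice those of [1]. Homology has coefficients in any fixed field. Write $|xy|_K$ for the least length of a path in $K$ from $x$ to $y$. Since $K$ is closed, this length is attained whenever it is finite.

**Definition 2.1 (Rips and Parallax Complexes).** For $S\subset V$, let $R(S)_r$ be the flag complex on $S$ whose edges satisfy $|x-y|\le r$. For $S\subset K$, let $P(S)_{\alpha,\varepsilon}$ be the flag complex whose edges satisfy
$$|xy|_K\le\min\{\alpha,\ |x-y|+\varepsilon\}.$$
We abbreviate $R=R(X)$ and $P=P(X)$.

The distortion condition is imposed edge by edge, as in the algorithms of [1]. Thus $P_{t,\infty}$ is the Rips complex of the geodesic metric of $K$. The complexes $P_{t,0}$ form the "inflexible" path of [1], whose edges are segments in $K$.

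**Definition 2.2 (Deaths).** Let $k\ge1$ and $b>0$, and let $Y$ be a $k$-cycle of $P_{b,0}$. Its *deaths* $c,d,e$ are the least $t\ge b$ for which $Y$ bounds in $R_t$, $P_{t,\infty}$, $P_{t,0}$, respectively, or $\infty$ if there is no such $t$.

**Theorem 2.3 (Gap Theorem).** *Let $Y$ be as in Definition 2.2, and suppose $c>b+2\delta$.*

1. *We have $d\ge\frac\pi3(c-2\delta)$ and $e\ge\sqrt2\,(c-2\delta)$.*
2. *If $Y$ bounds in $P_{\alpha,\varepsilon}$, then $c-2\delta\le\alpha/\sqrt2+\sqrt{2\alpha\varepsilon}$.*
3. *If $k=1$, then $d\ge\frac{2\pi}{3\sqrt3}(c-2\delta)$ and $e\ge2(c-2\delta)$.*

Call $(K,X,b,Y)$ an *$\eta$-fine example* if $K$ is compact, $b,\delta<\eta$, and $P_{t,0}=R_t$ for all $t\le2b$. In the language of [1], the last condition says that $X$ and $K$ are locally simplicially matched well beyond the birth of $Y$.

**Theorem 2.4 (Limits of the Gap).** *For every $\eta>0$, each of the following is realized by an $\eta$-fine example in some Euclidean space.*

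1. *In any degree $k\ge2$: $c\ge1$ and $e\le\sqrt2+\eta$.*
2. *In any degree $k\ge2$, for any $\alpha>0$ and $0\le\varepsilon\le\alpha/100$: $Y$ bounds in $P_{\alpha+\eta,\varepsilon}$ and $c\ge\alpha/\sqrt2+\sqrt{2\alpha\varepsilon}-8\varepsilon$.*
3. *In any degree $k\ge2$: $c\ge1$ and $d\le\frac{\sqrt3}{2}\arccos\frac13+\eta$.*
4. *In degree $1$: $c\ge1$ and $d\le\frac{2\pi}{3\sqrt3}+\eta$.*
5. *In degree $1$: $c\ge1$ and $e\le2+\eta$.*

To prove Theorem 2.3, we fill $Y$ using extra vertices from $K$ and then move those vertices back to the data.

**Lemma 2.5 (Snapping Lemma).** *Suppose $X\subset S$, and every point of $S$ is within $\delta'$ of $X$. If $r\ge b$ and $Y$ bounds in $R(S)_r$, then $c\le r+2\delta'$.*

*Proof.* A nearest-point map $S\to X$ induces a simplicial map $R(S)_r\to R_{r+2\delta'}$ that fixes $Y$. ∎

## 3 Bisection of Long Edges

Every neighbor of a longest edge in a chain lies in the lune of that edge. A short path between the endpoints must pass close to the whole lune at once.

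**Lemma 3.1 (Lune Lemma).** *Let $\gamma$ be a path from $x$ to $y\ne x$ of length less than $\pi r/3$. Then $\gamma$ contains a point $m$ such that $|m-z|<r$ for every $z\in V$ with $|z-x|\le|x-y|$ and $|z-y|\le|x-y|$.*

Splitting the edge at $m$ creates edges whose lengths in $K$ are unknown. Their Euclidean lengths are already below $r$, so they never have to be split.

**Lemma 3.2 (Bisection Lemma).** *If $Y$ bounds in $P_{\alpha,\infty}$, then $Y$ bounds in $R(K)_r$ for every $r>\max\{b,3\alpha/\pi\}$.*

The first lemma reduces to plane geometry, and the second is an induction on the number of long edges. Both are proved in the Supplementary Material.

## 4 Midpoint Subdivision

When edges are nearly straight, it is better to subdivide them simultaneously. The midpoints of two disjoint edges of a simplex can be almost a full diameter apart, so the subdivision must avoid joining such pairs.

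Let $\Delta^X\subset\mathbb R^X$ be the simplex spanned by the basis vectors $\mathbf 1_x$. For $x,y\in X$, possibly equal, put $u_{xy}=\frac12(\mathbf 1_x+\mathbf 1_y)$.

**Lemma 4.1 (Subdivision Lemma).** *There is a triangulation $\mathcal T$ of $\Delta^X$, with vertices among the $u_{xy}$, such that adjacent vertices $u_{xy},u_{zw}$ satisfy*
$$\left|\frac{x+y}2-\frac{z+w}2\right|\le\frac{D}{\sqrt2},\qquad D=\operatorname{diam}\{x,y,z,w\}.$$
*If $\{x,y,z,w\}$ has at most three elements, the bound improves to $D/2$.*

**Lemma 4.2 (Midpoint Lemma).** *Suppose $Y$ bounds in a subcomplex $\mathcal C\subset R_\alpha$. For each edge $xy$ of $\mathcal C$, let $m_{xy}$ be a point within $h$ of $\frac12(x+y)$, and equal to $\frac12(x+y)$ if $xy$ is an edge of $Y$. Let $S$ consist of $X$ and the points $m_{xy}$. Then $Y$ bounds in $R(S)_r$ for $r=\max\{b,\alpha/\sqrt2+2h\}$. If $k=1$, one may replace $\alpha/\sqrt2$ by $\alpha/2$.*

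**Corollary 4.3.** *If $Y$ bounds in $P_{\alpha,\varepsilon}$, then $Y$ bounds in $R(K)_r$ for $r=\max\{b,\alpha/\sqrt2+\sqrt{2\alpha\varepsilon}\}$. If $k=1$, one may replace $\alpha/\sqrt2$ by $\alpha/2$.*

*Proof.* Let $m=m_{xy}$ be the halfway point of a shortest path in $K$. By the parallelogram law,
$$\left|m-\frac{x+y}2\right|^2=\frac{|m-x|^2+|m-y|^2}{2}-\frac{|x-y|^2}4\le\frac{|xy|_K^2-|x-y|^2}{4}\le\frac{2\alpha\varepsilon}4 .$$
For an edge of $Y$, the shortest path is the segment. Apply Lemma 4.2 with $2h=\sqrt{2\alpha\varepsilon}$. ∎

## 5 Loops

For $S\subset V$ and $r>0$, there is a standard homomorphism $\nu_r:H_k(S)\to H_k(R(S)_r)$. One represents a class by singular simplices of diameter at most $r$ and replaces each by its vertices. This map commutes with increasing $r$ and with $1$-Lipschitz maps.

The next lemma is an isoperimetric inequality: among closed curves of a given length, none outlives the round circle.

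**Lemma 5.1 (Loop Lemma).** *If $\gamma$ is a closed curve of length $L>0$ in $S\subset V$, then $\nu_r[\gamma]=0$ for all $r\ge\sqrt3L/(2\pi)$.*

**Corollary 5.2.** *If $k=1$ and $Y$ bounds in $P_{\alpha,\infty}$, then $Y$ bounds in $R(K)_r$ for $r=\max\{b,3\sqrt3\alpha/(2\pi)\}$.*

*Proof.* Choose a shortest path in $K$ for each edge of $P_{\alpha,\infty}$, and cut it into arcs of length at most $r$. Leave the edges of $Y$ uncut. Replacing each edge by the chords of its arcs defines a linear map $\Phi$ on $1$-chains with $\Phi(Y)=Y$.

For a triangle $\sigma$ of $P_{\alpha,\infty}$, the cycle $\Phi(\partial\sigma)$ represents $\nu_r[\gamma]$ for a closed curve $\gamma$ in $K$ of length at most $3\alpha$. It bounds by Lemma 5.1. The cycle $Y$ is a linear combination of such cycles. ∎

*Proof of Theorem 2.3.* There is nothing to prove about an infinite death. Otherwise combine Lemma 2.5, for $S=K$, with Lemma 3.2, Corollary 4.3 or Corollary 5.2. For the bounds on $d$, take $\alpha=d$. For the bounds on $e$, take $(\alpha,\varepsilon)=(e,0)$. Each case gives $c-2\delta\le\max\{b,\rho\}$, where $\rho$ is the second entry of the relevant maximum. Since $c-2\delta>b$, we obtain $c-2\delta\le\rho$. ∎

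## 6 Interpretation as a Test

Theorem 2.3 supplies a converse to the Void Lemma. If $c>b+2\delta$, then $e>c$ as soon as $c>7\delta$, and $d>c$ as soon as $c>45\delta$.

It also says how much delay a specification can demand. Consider the requirement $e\ge\beta c$ in a degree $k\ge2$. If $\beta<\sqrt2$, every model meets it once $b/c$ and $\delta/c$ are small enough. If $\beta>\sqrt2$, it fails for some models that lie arbitrarily close to their data.

The cheapest version of [1, Algorithm 7.2] tests only the midpoint of each edge. Let $M_\alpha\supset P_{\alpha,0}$ be the flag complex of those edges of $R_\alpha$ whose midpoints lie in $K$.

**Corollary 6.1 (One Query per Edge).** *If $Y$ bounds in $M_\alpha$ and $c>r=\max\{b,\alpha/\sqrt2\}$, then the midpoint of some edge of $M_\alpha$ is at distance at least $(c-r)/2$ from $X$.*

*Proof.* Apply Lemma 4.2 with $\mathcal C=M_\alpha$ and $h=0$, and then Lemma 2.5. ∎

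So one evaluation per edge already guarantees the factor $\sqrt2$. By Theorem 2.4(1), testing whole segments guarantees no more in degrees $k\ge2$. When a cycle dies too early, one of the queried points is an accepted input far from the data.

## 7 From Surfaces to Models

Call a path *$(\alpha,\varepsilon)$-short* if its length is at most $\alpha$ and exceeds the distance between its endpoints by at most $\varepsilon$. By the triangle inequality, subpaths of a short path are short.

**Definition 7.1 (Witness).** Let $j\in\{1,2\}$, and let $\Sigma\subset\mathbb R^{j+1}$ be the image of the boundary of a $(j+1)$-simplex under a topological embedding. Call the images of edges *arcs* and the images of triangles *caps*. We say that $\Sigma$ is an *$(s,\alpha,\varepsilon)$-witness* if:

- (a) $\nu_r[\Sigma]\ne0$ in $H_j(R(\Sigma)_r)$ for $0<r<s$;
- (b) every arc is $(\alpha,\varepsilon)$-short;
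- (c) every cap has a point that is joined to all other points of that cap by $(\alpha,\varepsilon)$-short paths in $\Sigma$.

**Lemma 7.2 (Sampling Lemma).** *Suppose there is an $(s,\alpha,\varepsilon)$-witness of dimension $j$. For all $k\ge j$ and $\eta>0$, there is an $\eta$-fine example of degree $k$ in which $c\ge s$ and $Y$ bounds in $P_{\alpha+\eta,\varepsilon}$.*

**Lemma 7.3 (Circle and Triangle).** *The unit circle is a $(\sqrt3,2\pi/3,\infty)$-witness. The boundary of an equilateral triangle circumscribed about it is a $(\sqrt3,2\sqrt3,0)$-witness.*

*Proof.* Use three equal arcs, or the three sides. Only (a) needs an argument. If the convex hull of planar points of norm at least $1$ contains the origin, then two of them subtend an angle at least $2\pi/3$ there. These two are at least $\sqrt3$ apart. So for $r<\sqrt3$, linear extension maps $R(\Sigma)_r$ into $\mathbb R^2\setminus\{0\}$. It sends $\nu_r[\Sigma]$ to a class of winding number one. ∎

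After rescaling, this proves parts 4 and 5 of Theorem 2.4. For surfaces we verify (a) with the following criterion, where $Q=[-\frac12,\frac12]^3$.

**Lemma 7.4 (Cube Lemma).** *Let $F:\partial Q\to\Sigma$ be a homeomorphism such that the images of opposite faces are at distance at least $s$. Then (a) holds.*

## 8 Example: The Pinched Cube

Call a corner $q$ of $Q$ *even* if $q_1q_2q_3>0$, and *odd* otherwise. The even corners span a regular tetrahedron of side $\sqrt2$ whose edges lie in $\partial Q$. Together with the four corner tetrahedra, it fills $Q$ without any edge entering the interior. Yet opposite faces are at distance $1$. This is the extremal example for $e$.

To let the edges bend, cut each face into four triangles at its center. For $0\le h\le\frac1{10}$, let $F_h$ fix the face centers, multiply the even corners by $1-2h$, multiply the odd corners by $1+2h$, and be affine on each triangle.

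**Lemma 8.1 (Pinched Cube).** *Put $\ell=\sqrt2(1-2h)$, $\alpha=\sqrt{\ell^2+4h^2}$ and $\varepsilon=\alpha-\ell$. Then $F_h(\partial Q)$ is a $(1-8h^2,\alpha,\varepsilon)$-witness, and*
$$1-8h^2\ge\alpha/\sqrt2+\sqrt{2\alpha\varepsilon}-8\varepsilon .$$

With Lemma 7.2, the case $h=0$ proves Theorem 2.4(1). The ratio $\varepsilon/\alpha$ varies continuously from $0$ at $h=0$ to $1-\sqrt{32/33}>\frac1{100}$ at $h=\frac1{10}$. Rescaling therefore proves Theorem 2.4(2).

## 9 Example: The Reuleaux Void

Let $v_1,\dots,v_4\in\mathbb R^3$ be the vertices of a regular tetrahedron of side $1$. The intersection of the four unit balls about them is the Reuleaux tetrahedron. We take as our void the larger set of points that lie in at least *three* of the open balls. It is enclosed by the surface
$$\Sigma_{\mathrm R}=\{q:\ \text{the third smallest of }|q-v_1|,\dots,|q-v_4|\text{ equals }1\}.$$

The six circular edges of the Reuleaux tetrahedron run along grooves of $\Sigma_{\mathrm R}$ and are nearly straight. Between the grooves, the surface bulges far enough to prevent an early Euclidean filling.

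**Lemma 9.1 (Reuleaux Void).** *The surface $\Sigma_{\mathrm R}$ is a $\big(1,\frac{\sqrt3}2\arccos\frac13,\infty\big)$-witness.*

With Lemma 7.2, this proves Theorem 2.4(3), the last remaining part.

## Limitations

We have not found the best constant for $d$ in degrees $k\ge2$. Our bounds differ by less than two percent, and we do not claim that either is attained. Theorem 2.3(2) is shown to be sharp only up to the term $8\varepsilon$, for $k\ge2$ and $\varepsilon\le\alpha/100$. The examples of degree $k\ge2$ lie in $\mathbb R^{2k-1}$.

The proofs use Euclidean geometry and say nothing about the general geodesic spaces allowed in [1]. The bounds improve on $c\le d\le e$ only when $\delta$ is small compared with $c$, which may require many samples.

## A Supplementary Material: Formal Proofs

Chains are oriented and augmented, a simplex with a repeated vertex is zero, and $*$ denotes the join. We use the acyclic carrier theorem [14, §13]: two augmentation-preserving chain maps are chain homotopic if both send each simplex $\sigma$ into an acyclic subcomplex $\Gamma(\sigma)$, where $\Gamma$ preserves inclusions.

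**Proof of Lemma 3.1.** Put $\ell=|x-y|$. For $q\in V$, let $t(q)$ be the coordinate along the line $xy$, measured from the midpoint toward $y$. Let $\rho(q)$ be the distance to that line. The map $q\mapsto\bar q=(t(q),\rho(q))$ into the closed upper half-plane is $1$-Lipschitz.

Let $o=(0,-\sqrt3\ell/2)$, so that $o,\bar x,\bar y$ form an equilateral triangle. Some subpath of $\bar\gamma$ crosses the sector $\angle\bar xo\bar y$ from one side to the other while staying inside it. The sector has angle $\pi/3$. If this subpath kept a distance at least $r$ from $o$, its length would be at least $\pi r/3$. So $\gamma$ contains a point $m$ with $\bar m$ in the sector and $|\bar m-o|<r$.

Given $z$ as in the statement, put $z^*=(t(z),-\rho(z))$. Then
$$|m-z|\le|\bar m-z^*|,\qquad|z^*-\bar x|\le\ell,\qquad|z^*-\bar y|\le\ell.$$
Now take $o$ as the origin of the plane. Since $|\bar x|=|\bar y|=\ell$, the last two inequalities become
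$$2\langle z^*,\bar x\rangle\ge|z^*|^2,\qquad2\langle z^*,\bar y\rangle\ge|z^*|^2 .$$
Write $\bar m=\lambda\bar x+\kappa\bar y$. We have $\lambda,\kappa\ge0$ because $\bar m$ is in the sector, and $\lambda+\kappa\ge1$ because $\rho(m)\ge0$. Hence $2\langle z^*,\bar m\rangle\ge|z^*|^2$, which gives $|\bar m-z^*|\le|\bar m|<r$. ∎

**Proof of Lemma 3.2.** Call an edge *long* if its Euclidean length exceeds $r$. Consider finite chains $W$ with vertices in $K$ such that $\partial W=Y$ and every long edge $xy$ of $W$ has $|xy|_K\le\alpha$. One exists by hypothesis. We show that the number of long edges can be reduced whenever it is positive.

Let $xy$ be a longest edge of $W$, and assume it is long. Write
$$W=W_0+[x,y]*Z,$$
where no simplex of $W_0$ contains both $x$ and $y$, and no simplex of $Z$ contains either. The part of $\partial W$ containing both $x$ and $y$ is $-[x,y]*\partial Z$. Since $Y$ has no long edge, $\partial Z=0$.

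As $\alpha<\pi r/3$, Lemma 3.1 applies to a shortest path from $x$ to $y$ in $K$ and gives a point $m\in K$. By maximality of $|x-y|$, the lemma covers every vertex of $Z$, as well as $x$ and $y$. All these points are therefore within $r$ of $m$. In particular $m\ne x,y$. Put
$$W'=W_0+\big([x,m]+[m,y]\big)*Z .$$
Because $\partial Z=0$, we have $\partial W'=\partial W_0+([y]-[x])*Z=Y$. The chain $W'$ does not contain the edge $xy$, and none of its new edges is long. ∎

**Proof of Lemma 4.1.** Lift each point $u_{xy}$ to height $|x-y|^2$. Triangulate the complex of upper faces of the convex hull without adding vertices, for instance by pulling the vertices in a fixed order. Let $\mathcal T$ be the projection of this triangulation to $\Delta^X$.

Suppose $u_{xy}$ and $u_{zw}$ are adjacent. Their lifts lie on a common upper face. So some affine function is at least the height at every lifted point, with equality at these two. Since $u_{xy}+u_{zw}=u_{xw}+u_{yz}$, it follows that
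$$|x-y|^2+|z-w|^2\ge|x-w|^2+|y-z|^2. \tag{A.1}$$
Expanding inner products gives
$$|x+y-z-w|^2=|x-z|^2+|y-w|^2+|x-w|^2+|y-z|^2-|x-y|^2-|z-w|^2 .$$
Together with (A.1), this yields
$$|x+y-z-w|^2\le|x-z|^2+|y-w|^2\le2D^2, \tag{A.2}$$
which is the first claim.

Now suppose there are at most three distinct points. If the two pairs share a point, say $y=w$, the midpoints are $|x-z|/2\le D/2$ apart. Otherwise one pair is a repeated point, say $x=y$. Then (A.1) bounds the middle term of (A.2) by $|z-w|^2\le D^2$. ∎

**Proof of Lemma 4.2.** Put $m_{xx}=x$, and regard $\mathcal C$ as a subcomplex of $\Delta^X$. We may discard its simplices of dimension above $k+1$. The triangulation $\mathcal T$ restricts to a subdivision of $\mathcal C$. By Lemma 4.1, the assignment $u_{xy}\mapsto m_{xy}$ is a simplicial map from this subdivision to $R(S)_r$. When $k=1$, simplices have at most three vertices, so the improved bound applies.

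Let $\Phi$ be the subdivision chain map followed by this simplicial map. Then $\Phi(Y)$ bounds in $R(S)_r$.

For a face $\sigma$ of a simplex of $Y$, let $\Gamma(\sigma)$ be the full simplex on the vertices and edge midpoints of $\sigma$. These points lie in the convex hull of $\sigma$, so $\Gamma(\sigma)\subset R(S)_b$. Both $\Phi$ and the inclusion are carried by $\Gamma$. Hence $\Phi(Y)$ is homologous to $Y$ in $R(S)_b$. ∎

**Proof of Lemma 5.1.** We use Reshetnyak's majorization theorem [15]. For a closed curve $\gamma$ of length $L$ in $\mathbb R^n$, it provides a compact convex set $C\subset\mathbb R^2$ of perimeter $L$, possibly a segment. It also provides a $1$-Lipschitz map $g:C\to\mathbb R^n$ that carries the boundary curve of $C$ to $\gamma$, preserving arc length.

If $C$ is a segment, then $\gamma$ is null-homotopic in its image. So assume that $C$ has interior, and let $H$ be its support function. Cauchy's formula $\int_0^{2\pi}H(\varphi)\,d\varphi=L$ gives an angle $\varphi$ with
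$$H(\varphi)+H(\varphi+2\pi/3)+H(\varphi+4\pi/3)\le\frac{3L}{2\pi}.$$
The three corresponding support lines bound an equilateral triangle $T\supset C$ whose altitude is the left-hand side. Its side $a$ therefore satisfies $a/2\le\sqrt3L/(2\pi)\le r$.

In $R(\partial T)_r$, the class $\nu_r[\partial T]$ is represented by the hexagon on the vertices and side midpoints of $T$. This hexagon bounds four triangles of side $a/2$, so the class is zero.

Nearest-point projection $\Pi:\partial T\to\partial C$ is $1$-Lipschitz. It has degree one, because the segment from $q$ to $\Pi(q)$ avoids the interior of $C$. Thus $g\circ\Pi:\partial T\to S$ is $1$-Lipschitz and sends $[\partial T]$ to $\pm[\gamma]$. Naturality of $\nu_r$ finishes the proof. ∎

**Proof of Lemma 7.2.** Choose $\theta>0$ with $2\sqrt k\,\theta<\eta$. Then choose $b_0>0$ small enough that $b_0\le\alpha$ and $b=\sqrt k\,b_0<\min\{\theta,s\}$.

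*The case $k=j$.* Let $K$ be the closed $\theta$-neighborhood of $\Sigma$. It is a compact model with $\Sigma$ in its interior. It contains every segment of length at most $2\theta$ with endpoints in $\Sigma$.

Let $\Delta$ be the $(j+1)$-simplex whose boundary parametrizes $\Sigma$. Subdivide $\partial\Delta$ until the image of every simplex has diameter at most $b_0$. Subdivision, followed by the embedding on vertices, is a chain map $\Phi$ from $\partial\Delta$ to $P(\Sigma)_{b_0,0}$. The image $Y$ of the fundamental cycle represents $\nu_{b_0}[\Sigma]$.

By (b), the images of the vertices of $\Delta$ span a simplex of $P(\Sigma)_{\alpha,\varepsilon}$. This gives a second chain map $\Psi$ on $\partial\Delta$, which sends the fundamental cycle to a boundary.

For a proper face $\sigma$ of $\Delta$, let $\Gamma(\sigma)$ be the full subcomplex of $P(\Sigma)_{\alpha,\varepsilon}$ on the image of $\sigma$. By (b) and (c), this flag complex has a vertex adjacent to all the others, so it is a cone. It carries both $\Phi$ and $\Psi$. Hence $Y=\partial W$ for a finite chain $W$ in $P(\Sigma)_{\alpha,\varepsilon}$.

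Let $X$ be a finite $\theta$-dense subset of $\Sigma$ containing the vertices of $W$. Then $\delta\le2\theta$, and $P_{t,0}=R_t$ for $t\le2\theta$. By (a), $Y$ does not bound in $R_r\subset R(\Sigma)_r$ for $b_0\le r<s$.

*The case $k>j$.* Apply the same construction, with the same $\theta$ and $b_0$, to a circle of radius $s/\sqrt3$. By Lemma 7.3 we obtain $(K_1,X_1,Y_1)$, where $Y_1$ does not bound in $R(X_1)_r$ for $b_0\le r<s$. Set
$$K'=K\times K_1^{k-j},\qquad X'=X\times X_1^{k-j},\qquad Y'=Y\times Y_1^{k-j},\qquad W'=W\times Y_1^{k-j},$$
using the shuffle product of chains. Then $\partial W'=Y'$.

There are at most $k$ factors. So the sampling radius is at most $2\sqrt k\,\theta$, and the edges of $Y'$ have length at most $b$. Every edge of $R(X')_{2\theta}$ is a segment in $K'$, since this holds in each factor. The example is therefore $\eta$-fine.

An edge of $W'$ projects to an edge or vertex of $W$, of Euclidean length $\ell$ and $K$-length $u\le\min\{\alpha,\ell+\varepsilon\}$. In the remaining factors it projects to a segment in $K_1^{k-j}$ of length $t\le b$. Traversing both at constant speed gives a path in $K'$ of length
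$$\sqrt{u^2+t^2}\le\min\left\{\alpha+b,\ \sqrt{\ell^2+t^2}+\varepsilon\right\}.$$
So $Y'$ bounds at $(\alpha+\eta,\varepsilon)$.

Finally, let $b\le r<s$. The coordinate projections are simplicial, so they define a continuous map
$$R(X')_r\to R(X)_r\times\big(R(X_1)_r\big)^{k-j}.$$
It sends $[Y']$ to $[Y]\times[Y_1]^{k-j}$, which is nonzero by the Künneth theorem. Thus $c\ge s$. ∎

**Proof of Lemma 7.4.** Color each point $F(u)$ by the outer unit normal $\chi(u)$ of some face of $Q$ containing $u$. For $r<s$, no edge of $R(\Sigma)_r$ has opposite colors. So the coloring is a simplicial map to the boundary of the octahedron.

Triangulate $\partial Q$ with mesh less than $\frac12$, and so finely that the images of simplices have diameter at most $r$. The vertex images of its fundamental cycle represent $\nu_r[\Sigma]$. Let $G$ be the piecewise linear extension of $\chi$ from the vertices of this triangulation.

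If $x$ lies in a simplex with vertex $u$, then $\langle x,\chi(u)\rangle\ge\frac12-|x-u|>0$. Hence $\langle x,G(x)\rangle>0$, and $G$ is homotopic in $\mathbb R^3\setminus\{0\}$ to the inclusion of $\partial Q$. So the coloring sends $\nu_r[\Sigma]$ to a nonzero class. ∎

**Proof of Lemma 8.1.** The map $F_h$ moves each vertex along its ray from the origin, so it is an embedding. The six face diagonals between even corners divide $\partial Q$ like the boundary of a tetrahedron. We use their images as arcs.

*Condition (a).* Write $F_h(q)=q+h\phi(q)$. The piecewise linear map $\phi$ vanishes at the face centers. At the corner $\frac12(\sigma_1,\sigma_2,\sigma_3)$, where $\sigma_i=\pm1$, it equals $-(\sigma_2\sigma_3,\sigma_1\sigma_3,\sigma_1\sigma_2)$.

Consequently $|(\phi_1,\phi_2)|\le\sqrt2$ everywhere. Moreover $\phi_3(u,\frac12)=\phi_3(u,-\frac12)$ for all $u\in[-\frac12,\frac12]^2$. This common function has gradient of norm $2$ on each of the four triangles, so it is $2$-Lipschitz.

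Let $t$ and $v$ be the horizontal and vertical distances between $F_h(u,\frac12)$ and $F_h(u',-\frac12)$. Then
$$|u-u'|\le t+2\sqrt2h,\qquad v\ge1-2h|u-u'|.$$
So $v+2ht\ge1-4\sqrt2h^2$, and the Cauchy–Schwarz inequality gives
$$\sqrt{v^2+t^2}\ge\frac{1-4\sqrt2h^2}{\sqrt{1+4h^2}}\ge(1-4\sqrt2h^2)(1-2h^2)\ge1-8h^2 .$$
The other two pairs of faces are symmetric to this one. Apply Lemma 7.4.

*Condition (b).* Each arc consists of two equal segments meeting at a face center. Its chord has length $\ell$, and the midpoint of the chord is at distance $h$ from that center. The arc therefore has length $\alpha=\ell+\varepsilon$.

*Condition (c).* Each cap is the union of six flat triangles around the image $p$ of an odd corner. The squared distances from $p$ to their other vertices are $1+8h^2$ and $2(\frac12+h)^2+h^2$. Both are at most $1.08$, whereas $\alpha^2\ge\ell^2\ge1.28$. So every point of the cap is joined to $p$ by a segment in the cap of length at most $\alpha$.

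*The inequality.* We have $2\alpha\varepsilon=4h^2+\varepsilon^2$, and so
$$\frac{\alpha}{\sqrt2}+\sqrt{2\alpha\varepsilon}\le\Big(1-2h+\frac{\varepsilon}{\sqrt2}\Big)+(2h+\varepsilon)\le1+2\varepsilon .$$
Also $\alpha^2=2-8h+12h^2\le2$, which gives $8h^2=2\varepsilon(\alpha+\ell)\le6\varepsilon$. The two estimates combine to give the claim. ∎

**Proof of Lemma 9.1.**

*Coordinates.* Use barycentric coordinates $q=\sum q_iv_i$ with $\sum q_i=1$. In these coordinates $|q-q'|^2=\frac12\sum(q_i-q_i')^2$. Define
$$\mu=\tfrac12\Big(\sum q_i^2-1\Big),\qquad f_i=1-|q-v_i|^2=q_i-\mu .$$
Primes denote the same quantities at a second point $q'$. Direct expansion gives
$$\sum f_i=1-4\mu,\qquad\sum f_i^2=1+4\mu^2, \tag{A.3}$$
$$|q-q'|^2=1-\sum f_if_i'+4\mu\mu'. \tag{A.4}$$
By (A.3), $\sum|f_i|\ge1$. Hence
$$\sum\max\{0,-f_i\}=\tfrac12\Big(\sum|f_i|-\sum f_i\Big)\ge2\mu. \tag{A.5}$$

*The surface.* The set $\Sigma_{\mathrm R}$ consists of the points where the third largest $f_i$ is zero. The $f_i$ are ordered like the $q_i$, and this order is constant along each open ray from the centroid. The centroid is interior to all four unit balls. So each ray meets $\Sigma_{\mathrm R}$ exactly once, where it leaves the ball with the third largest $q_i$. This point depends continuously on the ray.

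Radial projection is therefore a homeomorphism onto $\Sigma_{\mathrm R}$ from the boundary of any convex body with the centroid in its interior. We define arcs and caps by projecting the tetrahedron $v_1v_2v_3v_4$.

*Condition (a).* Project the cube
$$|q_1+q_2-q_3-q_4|\le1,\qquad|q_1-q_2+q_3-q_4|\le1,\qquad|q_1-q_2-q_3+q_4|\le1 .$$
On the face $q_1+q_2-q_3-q_4=1$ we have $\min\{q_1,q_2\}\ge\max\{q_3,q_4\}$. So, up to relabeling, points $q,q'\in\Sigma_{\mathrm R}$ over opposite faces satisfy
$$f_1,f_2\ge0\ge f_3,f_4,\qquad f_1',f_2'\le0\le f_3',f_4' .$$
Every product $f_if_i'$ is nonpositive. If $\mu\mu'\ge0$, then (A.4) gives $|q-q'|\ge1$.

Otherwise we may assume $\mu<0<\mu'$. By (A.3), $f_1+f_2\ge1-4\mu$. Since $f_1,f_2\le1$, both are at least $-4\mu$. By (A.5), $-f_1'-f_2'\ge2\mu'$. Hence $-\sum f_if_i'\ge-8\mu\mu'$, and (A.4) gives
$$|q-q'|^2\ge1-4\mu\mu'>1 .$$
So Lemma 7.4 applies with $s=1$.

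*Condition (b).* On the arc from $v_1$ to $v_2$ we have $f_1,f_2\ge f_3=f_4=0$. It therefore lies on the circle of radius $\sqrt3/2$ in which the unit spheres about $v_3$ and $v_4$ meet. It stays within distance $1$ of $v_1$, so it is the shorter arc of this circle. A chord of length $1$ subtends the angle $\arccos\frac13$. The arc has length $\frac{\sqrt3}2\arccos\frac13$.

*Condition (c).* By symmetry it suffices to treat the cap on which $f_4$ is smallest. Let $p=(\frac23,\frac23,\frac23,-1)$. Then $\mu(p)=\frac23$ and $f(p)=(0,0,0,-\frac53)$, so $p$ lies in this cap.

Let $q\ne p$ be a point of the cap. After permuting the first three indices, we have $f_1,f_2\ge f_3=0\ge f_4$ at $q$. By (A.5), $\mu\le-f_4/2$. Then (A.4) gives
$$|q-p|^2=1+\tfrac53f_4+\tfrac83\mu\le1+\tfrac13f_4\le1 .$$
Both $p$ and $q$ lie on the unit sphere about $v_3$. They are thus joined on that sphere by a great arc of length at most $\pi/3<\frac{\sqrt3}2\arccos\frac13$. It remains to check that this arc lies in $\Sigma_{\mathrm R}$.

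A point of the arc has the form $w=v_3+\lambda(p-v_3)+\kappa(q-v_3)$ with $\lambda,\kappa\ge0$ and
$$1=\lambda^2+\kappa^2+2\lambda\kappa\langle p-v_3,q-v_3\rangle .$$
The inner product lies in $[\frac12,1]$, so $\lambda+\kappa\ge1$ and $\kappa\le1$.

On the unit sphere about $v_3$, and for $i\ne3$, we have $f_i(w)+1=2\langle w-v_3,v_i-v_3\rangle$. This is linear in $w-v_3$, so
$$f_i(w)+1=\lambda\big(f_i(p)+1\big)+\kappa\big(f_i(q)+1\big).$$
For $i=1,2$ the right side is at least $\lambda+\kappa\ge1$. For $i=4$ it is at most $\kappa-\frac23\lambda\le1$. Thus $f_1(w),f_2(w)\ge f_3(w)=0\ge f_4(w)$, and $w\in\Sigma_{\mathrm R}$. ∎
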